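# How Many Tensor Product Neural Networks Does a Functional ANOVA Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

ANOVA-TPNN (Park et al., 2025a) approximates a functional ANOVA model one component at a time. For $p$ features and Lipschitz interactions of fixed order $d\ge2$, its approximation theorem uses order $p^d\varepsilon^{-d}$ basis networks to reach uniform error $\varepsilon p^d$. We determine how far this can be improved when the feature densities are bounded below and $\varepsilon$ is small. For $d\ge3$, order $\varepsilon^{-d}\min\{p^d,\,p^{r+1}\log(1/\varepsilon)\}$ basis networks give uniform error $\varepsilon p^{d-r}$ in the prediction ($r=0$), the SHAP values ($r=1$), or the Shapley interactions of order $r$. This size is optimal for the ReLU activation. It is optimal up to a factor $\log(1/\varepsilon)$ for the sigmoid with unrestricted parameters. We also find the exact order of the corresponding metric entropy for all $d\ge2$, jointly in $p$ and $\varepsilon$. For prediction with pairwise interactions, the entropy contains a second logarithm, which comes from planar optimal matching.

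## 1. Introduction

A functional ANOVA model is used both to predict and to explain. Its explanations are read from its components, and a model of order $d$ in $p$ features has about $p^d$ of them. This number is the main obstacle to using interactions in high dimension.

Park et al. (2025a) introduced ANOVA-TPNN, whose components satisfy the sum-to-zero condition by construction. They proved that $K$ basis networks approximate a Lipschitz component of order $d$ with error $O(K^{-1/d})$. Their bound for the whole model adds up these errors. It is not clear that the errors must add up, or that an accurate prediction costs as much as an accurate explanation.

In this paper, we study both questions in the worst case over Lipschitz models of fixed order. The contributions are as follows.

- We reduce the size needed for prediction from $p^d\varepsilon^{-d}$ to $p\,\varepsilon^{-d}\log(1/\varepsilon)$, with at most one more logarithm when $d=2$.
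- We prove lower bounds that allow arbitrary weights and any choice of components. At a fixed small accuracy, prediction costs $\Theta(p)$ basis networks, SHAP values cost $\Theta(p^2)$, and the components cost $\Theta(p^d)$. For ReLU, the bounds match jointly in $p$ and $\varepsilon$, except for prediction with $d=2$. In that case, and for the unrestricted sigmoid, they differ by at most $\log(1/\varepsilon)$.
- We determine the metric entropy up to constants in every case. This is the number of bits that any representation of the model needs.

## 2. Background

### 2.1 Notation

Fix $d\ge2$, let $p\ge d$, and write $[p]=\{1,\dots,p\}$. Inputs lie in $[0,1]^p$. Each $\mu_j$ is a probability measure on $[0,1]$ with density at least $p_L>0$, and $E_j$ denotes integration in $x_j$ with respect to $\mu_j$. Lipschitz constants refer to the maximum norm. Unless stated otherwise, the positive constants $c,C,\varepsilon_0$, and those implicit in $\asymp$, depend only on $d$ and $p_L$.

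### 2.2 Functional ANOVA model and ANOVA-TPNN

A GA$^d$M is a function $f=\beta_0+\sum_{1\le|S|\le d}f_S(\mathbf x_S)$. We always impose the sum-to-zero condition, $E_jf_S=0$ for $j\in S$, which makes the components unique. Let $\mathcal G$ be the class of GA$^d$Ms with $\beta_0=0$ and 1-Lipschitz components.

An ANOVA-TPNN is a GA$^d$M with
$$f_S=\sum_{k=1}^{K_S}\beta_{S,k}\prod_{j\in S}\phi_j(x_j\,|\,b^S_{j,k},\gamma^S_{j,k}),\qquad \phi_j(x\,|\,b,\gamma)=1-\frac{\sigma((x-b)/\gamma)}{\int\sigma((z-b)/\gamma)\,\mu_j(dz)} .$$
Here $\gamma>0$, and $\sigma$ is the sigmoid $1/(1+e^{-x})$ or the ReLU (with $b<1$). The **size** of $f$ is the total number $\sum_SK_S$ of basis networks.

For the sigmoid and densities bounded above and below, Corollary 3.4 of Park et al. (2025a) bounds the uniform error on $\mathcal G$ by $C\sum_S|S|/(K_S^{1/|S|}+1)$. By convexity, this bound reaches $\varepsilon p^d$, for small $\varepsilon$, only at size of order $p^d\varepsilon^{-d}$. Bayesian-TPNN (Park et al., 2025b) learns which components to use, and our lower bounds allow such a choice among components of order at most $d$.

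### 2.3 Sparsification and approximation bounds

Linear growth in $p$ at fixed accuracy is familiar for discrete problems. Frieze and Kannan (1999) gave short approximate descriptions of dense arrays. Bansal et al. (2019) constructed additive cut sparsifiers of hypergraphs of fixed rank with $O(p\,\varepsilon^{-2}\log(1/\varepsilon))$ edges, and Pelleg and Živný (2021) extended them to predicates on fixed finite domains. In our setting, sampling components and then approximating each retained one gives size $p\,\varepsilon^{-d-2}\log(1/\varepsilon)$. We show that the costs of sampling and discretization need not multiply. The construction samples different scales at different rates, as in multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015).

For a single Lipschitz function of $d$ variables, the entropy is of order $\varepsilon^{-d}$ (Kolmogorov and Tikhomirov, 1959). Counting arguments give lower bounds for sigmoid networks with a logarithmic loss (Maiorov and Meir, 2000). Our sigmoid bound uses the same kind of count, due to Warren (1968) and Bartlett and Williamson (1996), and inherits this loss. Our hard functions adapt the associative memory of Willshaw et al. (1969) and use the matching theorem of Ajtai et al. (1984). Uribarri and Matakos (2026) study a different cost of explanation, the number of evaluations needed for exact Shapley values.

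## 3. The Size of ANOVA-TPNN

We first put predictions and explanations on a common scale. We then give the upper bound, the lower bounds and the entropy.

### 3.1 Accuracy of predictions and explanations

For a GA$^d$M $f$, let $\Phi_\emptyset f=f$, and for $T\ne\emptyset$ let
$$\Phi_Tf=\sum_{S\supseteq T}\frac{f_S}{|S|-|T|+1}.$$
Under $\prod_j\mu_j$, the function $\Phi_{\{j\}}f$ is the SHAP value of feature $j$ (Herren and Hahn, 2022). In general, $\Phi_Tf$ is the Shapley interaction index of Grabisch and Roubens (1999). For $|T|=d$ it is the component $f_T$.

For $0\le r\le d$, define
$$\|f\|_{(r)}=p^{r-d}\max_{|T|=r}\|\Phi_Tf\|_\infty .$$
For $g\in\mathcal G$, the sum $\Phi_Tg$ has order $p^{d-r}$ terms, each bounded by 1. Thus this seminorm measures error relative to the range of the class.

Let $N_r(p,\varepsilon)$ be the least $N$ such that every $g\in\mathcal G$ has an ANOVA-TPNN $f$ of size at most $N$ with $\|f-g\|_{(r)}\le\varepsilon$. Let $H_r(p,\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal G$ in $\|\cdot\|_{(r)}$. Put $\lambda=\log(1/\varepsilon)$ and
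$$\Psi_r=\varepsilon^{-d}\min\{p^d,\;p^{r+1}\lambda\},\qquad 
\Lambda=\begin{cases}\min\{\lambda,\ \log(e+p/\lambda)\},&(d,r)=(2,0),\\ 1,&\text{otherwise.}\end{cases}$$
In all statements below, $p\ge d\ge2$, $0\le r\le d$ and $0<\varepsilon\le\varepsilon_0$.

### 3.2 Approximation theorem

**Theorem 3.1.** *For either activation and every $g\in\mathcal G$, there is an ANOVA-TPNN $f$ of size at most $C\Lambda\Psi_r$ such that $\|f-g\|_{(s)}\le\varepsilon$ for all $s\le r$. Its pairs $(b,\gamma)$ come from a set of at most $C/\varepsilon$ pairs that does not depend on $g$.*

The proof is in Appendix A. For prediction, the size is smaller than the componentwise one by a factor of order $p^{d-1}/(\Lambda\lambda)$ whenever $\lambda\le p^{d-1}$.

### 3.3 Lower bounds

**Theorem 3.2.**

1. *For the ReLU, $N_r(p,\varepsilon)\ge c\Psi_r$. The same holds for the sigmoid if all pairs $(b,\gamma)$ must lie in a prescribed set of at most $\kappa/\varepsilon$ pairs, with $c$ depending also on $\kappa$.*
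2. *For the sigmoid with unrestricted parameters, $N_r(p,\varepsilon)\ge c\Lambda\Psi_r/\lambda$.*

The proof is in Appendix B. Combining the two theorems gives the following.

**Corollary 3.3.** *For the ReLU and $(d,r)\neq(2,0)$, we have $N_r(p,\varepsilon)\asymp\Psi_r$. For either activation, all $(d,r)$, and fixed $\varepsilon\le\varepsilon_0$,*
$$N_r(p,\varepsilon)=\Theta\big(p^{\min\{r+1,d\}}\big)\qquad(p\to\infty).$$

In particular, some $g\in\mathcal G$ is predicted to any fixed accuracy by a network of size $O(p)$, while every network of size below $cp^2$ has $\|f-g\|_{(1)}>\varepsilon_0$. Identifiability therefore does not turn accurate prediction into accurate explanation uniformly in $p$.

### 3.4 Metric entropy

**Theorem 3.4.** $H_r(p,\varepsilon)\asymp\Lambda\Psi_r$.

The proof is in Appendix C. Thus every logarithm in Theorem 3.1 also occurs in the complexity of the class itself. For prediction, encoding the components separately is optimal in order exactly when $\log(1/\varepsilon)$ is at least of order $p^{d-1}$. For pairwise models with $p\ge1/\varepsilon$, the entropy is of order $p\,\varepsilon^{-2}\log^2(1/\varepsilon)$.

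## 4. Conclusion

The componentwise bound for ANOVA-TPNN can be improved by a factor of order $p^{d-1}$ for prediction at fixed accuracy, and by no more. Each order of explanation gives back one factor of $p$, until the size reaches $p^d$.

The entropy is settled up to constants, but two gaps remain for the number of basis networks. One is the factor $\lambda$ for the unrestricted sigmoid, which is already present when $p=d$. The other is the factor $\Lambda$ for ReLU prediction with $d=2$.

## References

- Ajtai, M., Komlós, J., Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.
- Bansal, N., Svensson, O., Trevisan, L. (2019). New notions and constructions of sparsification for graphs and hypergraphs. arXiv:1905.01495.
- Bartlett, P., Williamson, R. (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation* 8.
- Frieze, A., Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
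- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Grabisch, M., Roubens, M. (1999). An axiomatic approach to the concept of interaction among players in cooperative games. *Int. J. Game Theory* 28.
- Herren, A., Hahn, P. R. (2022). Statistical aspects of SHAP: functional ANOVA for model interpretation. Preprint.
- Kolmogorov, A., Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Kuelbs, J., Li, W. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116.
- Maiorov, V., Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.* 13.
- Park, S., Kong, I., Choi, Y., Park, C., Kim, Y. (2025a). Tensor product neural networks for functional ANOVA model. ICML; arXiv:2502.15215.
- Park, S., Kim, C., Lee, J., Shin, Y., Kong, I., Kim, Y. (2025b). Bayesian neural networks for functional ANOVA model. arXiv:2510.00545.
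- Pelleg, E., Živný, S. (2021). Additive sparsification of CSPs. arXiv:2106.14757.
- Rhee, C.-H., Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
- Uribarri, G., Matakos, A. (2026). The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- Willshaw, D., Buneman, O., Longuet-Higgins, H. (1969). Non-holographic associative memory. *Nature* 222.

# Appendix

## A. Proof of Theorem 3.1

### A.1 Construction

We turn Haar functions into networks, assign a weight to each, and sample them. Let $J\ge1$ be an integer and $\tau=2^{-J}$. A *cell* is a dyadic cube of side $\tau$.

**Step 1. Haar functions as networks.** For a dyadic interval $I$ with $|I|>\tau$, let $\chi_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Intervals are half-open, and the point 1 belongs to the last one. For a product $R$ of such intervals in $[0,1]^S$, let $\chi_R$ be the tensor product and $c_R(h)=|R|^{-1}\int h\chi_R$. The cellwise average $h^J$ of $h$ equals $\sum_Rc_R(h)\chi_R$ plus terms that each omit a variable.

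Let $F=\sigma$ for the sigmoid, and $F(t)=\sigma(t+\frac12)-\sigma(t-\frac12)$ for the ReLU. Let $\xi_j$ be independent with the symmetric distribution function $F$. Let $Z_j$ be $x_j+\tau\xi_j$ clipped to $[0,1]$, and set $Uv(\mathbf x)=\mathbb Ev(\mathbf Z)$. Then $U$ is a contraction in $\|\cdot\|_\infty$, and
$$U\mathbb I(x_j\ge k\tau)=F\big((x_j-k\tau)/\tau\big),\qquad 0<k<2^J.$$

Put $\Pi_S=\prod_{j\in S}(\mathrm{Id}-E_j)$ and $\psi_{S,R}=\Pi_SU\chi_R$. The operator $\mathrm{Id}-E_j$ annihilates constants and maps an activation to a multiple of $\phi_j$. Hence $\psi_{S,R}$ is a combination of at most $6^d$ basis networks, with $\gamma=\tau$ and $b\in\frac\tau2\mathbb Z\cap(0,1)$.

Write $c_{S,R}=c_R(g_S)$ and $g_S^*=\sum_Rc_{S,R}\psi_{S,R}=\Pi_SUg_S^J$. Since $\Pi_Sg_S=g_S$, we have $\|g_S^*-g_S\|_\infty\le2^d\|Ug_S^J-g_S\|_\infty\le C\tau$. Therefore $g^*=\sum_Sg_S^*$ satisfies
$$\|g^*-g\|_{(s)}\le C\tau\qquad(0\le s\le d).\tag{1}$$

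**Step 2. Weights.** Let $A=\max\{1,p^{d-r-1}/J\}$. If $A=1$, take $f=g^*$, which has size at most $Cp^d\tau^{-d}$, and set $L=1$. Assume from now on that $A>1$.

If $d\ge3$, set $L=1$ and call every rectangle *fine*.

If $d=2$, then $r=0$. Set $L=\min\{J,\lceil\log_2A\rceil\}$, and call $R$ fine if it is two-dimensional with shortest side at most $2^L\tau$. The other rectangles are *coarse*. Each pair $S$ has at most $\tau^{-2}/A$ coarse rectangles, and the main effects have at most $p/\tau\le p^2\tau^{-2}/A$ in total.

We use the following lemma, proved in Section A.2.

**Lemma A.1.** *There are weights $\omega_R\in(0,1]$ on the fine rectangles of $[0,1]^S$ such that, for every point $z$ and every 1-Lipschitz $h$,*
$$\sum_{R\ni z}\omega_R\le C,\qquad\sum_R\frac{c_R(h)^2}{\omega_R}\le CL\tau^{2-d}.$$

Let $E_j'$ be integration against the law of $Z_j$ when $x_j\sim\mu_j$. Then $\psi_{S,R}=U\tilde\chi_{S,R}$, where $\tilde\chi_{S,R}=\prod_{j\in S}(\mathrm{Id}-E_j')\chi_R$ is constant on cells. The value $\tilde\chi_{S,R}(z)$ is the integral of $\chi_R$ against a signed measure that has total variation at most $2^d$ and does not depend on $R$. By Cauchy–Schwarz and Lemma A.1,
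$$|\tilde\chi_{S,R}|\le2^d,\qquad\sum_{R\text{ fine}}\omega_R\,\tilde\chi_{S,R}(z)^2\le C.\tag{2}$$

**Step 3. Sampling.** Keep all coarse terms of $g^*$. Keep each fine term independently with probability
$$q_{S,R}=\min\Big\{1,\ \frac1A\Big(1+\frac{c_{S,R}^2}{\tau^2\omega_R}\Big)\Big\},$$
and divide each kept coefficient by $q_{S,R}$. Call the result $f$. Each component has at most $\tau^{-d}$ rectangles, so by Lemma A.1 the expected size of $f$ is at most $CLp^d\tau^{-d}/A$.

Whenever $q_{S,R}<1$,
$$c_{S,R}^2/q_{S,R}\le A\tau^2\omega_R,\qquad|c_{S,R}|/q_{S,R}\le A\tau.\tag{3}$$

Let $|T|=s\le r$. Then $\Phi_T(f-g^*)=Uv_T$, where $v_T$ is obtained by replacing each $\psi_{S,R}$ with $\tilde\chi_{S,R}$. On a fixed cell, $v_T$ is a sum of independent centered variables. By (2) and (3), they are bounded by $CA\tau$ and have total variance at most $CA\tau^2p^{d-s}$. For $C_1\ge1$, Bernstein's inequality gives
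$$\mathbb P\big(|v_T|>C_1\tau p^{d-s}\text{ on this cell}\big)\le2e^{-cC_1p^{d-s}/A}\le2e^{-cC_1pJ}.$$
There are $2^{pJ}$ cells and at most $2^p$ sets $T$. For large $C_1$, with probability at least $2/3$ we therefore have $\|f-g^*\|_{(s)}\le C_1\tau$ for all $s\le r$.

**Completion of the proof.** With probability at least $2/3$, the size of $f$ is at most three times its expectation. Together with (1), this gives a network of size at most $CLp^d\tau^{-d}/A$ and error at most $C\tau$. The same holds when $A=1$. Take the least $J$ with $C\tau\le\varepsilon$. Then $J\asymp\lambda$, $p^d\tau^{-d}/A\asymp\Psi_r$ and $L\le C\Lambda$. ∎

### A.2 Proof of Lemma A.1

**Case of $d\ge3$.** Put $v_R=|R|/\tau^d\ge1$ and $\omega_R=v_R^{-1/6}$. The *shape* of a rectangle is its vector of side lengths. Exactly one rectangle of each shape contains $z$. Since $\omega_R\le\prod_{j\in S}(\tau/|I_j|)^{1/6}$, the sum of the weights over shapes is at most $C$.

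The coefficient $|c_R(h)|$ is at most the shortest side of $R$, hence at most $|R|^{1/d}$. Each shape has $1/|R|$ rectangles. Its contribution to the second sum is therefore at most $\tau^{2-d}v_R^{2/d-1+1/6}\le\tau^{2-d}\omega_R$. Summing over shapes proves the claim.

**Case of $d=2$.** Put $\omega_R=1/(L(k+1)^2)$ when $R$ has aspect ratio $2^k$. At most $2L$ fine rectangles of each aspect ratio contain $z$, which gives the first bound.

Let $R=I\times I'$ with $|I|=2^{-k}|I'|$, and set
$$a_{I'}(x)=|I'|^{-1}\int\partial_1h(x,y)\chi_{I'}(y)\,dy.$$
Integration by parts in $x$ gives $|c_R(h)|\le\int_I|a_{I'}|$, so $c_R(h)^2\le2^{-k}|I'|\int_Ia_{I'}^2$. By Bessel's inequality, $\sum_{I'}|I'|a_{I'}(x)^2\le1$ for almost every $x$. Counting both orientations, the sum of $c_R(h)^2$ over aspect ratio $2^k$ is at most $2^{1-k}$. The second sum is thus at most $L\sum_k(k+1)^22^{1-k}\le CL$. ∎

## B. Proof of Theorem 3.2

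### B.1 Reduction and counting

We construct functions that store many labels, embed them in $\mathcal G$, and count the label vectors that a small network can store.

**Step 1. Memories.** Let $r_0=\min\{r,d-1\}$, $\ell=d-1-r_0$, $P=\lfloor p/d\rfloor$ and $q\in[P]$. Introduce auxiliary variables $y=(y_{j,u})$ for $j\in[d-1]$, where $u=1$ if $j\le r_0$ and $u\in[q]$ otherwise. There are $Q=r_0+\ell q$ of them.

A *table* $t$ selects one variable for each $j$, and $y_t$ denotes the selected vector. There are $m=q^\ell$ tables. A *star* is a function
$$G(x,y)=\frac1m\sum_th_t(x,y_t),$$
where each $h_t:[0,\frac12]^d\to[-1,1]$ is 1-Lipschitz. By Lipschitz extension and truncation, it suffices to specify $h_t$ on a subset.

A *memory* with margin $\Delta$ and resolution $D$ consists of points $y^a\in[0,\frac12]^Q$ and sets $X_a\subset[0,\frac12]$ for $a\in[k]$, with all coordinates in $D^{-1}\mathbb Z$, and a finite family $\mathcal M$ of stars. Each $G\in\mathcal M$ carries a label vector $(x^a)\in\prod_aX_a$, subject to two conditions.

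- **(M1)** For at least $0.9k$ indices $a$, we have $G(x^a,y^a)\ge G(x,y^a)+\Delta$ for all $x\in X_a\setminus\{x^a\}$.
- **(M2)** The label vectors of distinct members differ in at least $k/2$ positions.

Write $\operatorname{osc}=\max-\min$, and define the seminorm
$$[F]=\frac1k\sum_a\operatorname*{osc}_{x\in X_a}F(x,y^a).$$
Distinct $G,G'\in\mathcal M$ have at least $0.3k$ indices at which both margins hold and the labels differ. At each such index the oscillation of $G-G'$ is at least $2\Delta$, so
$$[G-G']\ge\Delta/2.\tag{4}$$

The next two lemmas are proved in Sections B.2 and B.3.

**Lemma B.1.** *If $n\ge n_0$ and $m\le\frac18\log n$, there is a memory with $D=2n$, $k\le n^d$, $\Delta=1/(4n)$ and $\log|\mathcal M|\ge cmn^d$. Its members satisfy $[G]\le2\Delta$.*

**Lemma B.2.** *Let $(d,r)=(2,0)$, $n\ge n_0$, $B\ge B_0$ and $m=\lceil B\log n\rceil$. There is a memory with $D=4Bn$, $k=Bn^2$, $\Delta=cn^{-1}\sqrt{(\log B)/B}$ and $\log|\mathcal M|\ge cBn^2\log n$.*

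Let $C_2$ be a large constant. In either lemma, take the largest integer $n$ with $\Delta\ge C_2\varepsilon$.

For the *first memory*, use Lemma B.1 with the largest admissible $q\le P$ (and $q=1$ if $\ell=0$). Then $m\asymp\min\{p^\ell,\lambda\}$, so
$$P^{r_0+1}mn^d\asymp\Psi_r.\tag{5}$$

For the *second memory*, use Lemma B.2 with $B=\lfloor\min\{\varepsilon^{-1/2},p/(4\lambda)\}\rfloor$, provided $(d,r)=(2,0)$ and $B\ge B_0$. Then $c\lambda\le\log n\le\lambda$, $q=m\le P$, $\log B\asymp\Lambda$ and $Bn^2\asymp\varepsilon^{-2}\log B$. In all other cases $\Lambda\le C$, and we let the second memory be the first. The second memory always satisfies
$$P^{r_0+1}\log|\mathcal M|\ge c\Lambda\Psi_r,\qquad\log(kQD)\le C\lambda.\tag{6}$$

**Step 2. Embedding stars in $\mathcal G$.** Choose disjoint blocks $V_1,\dots,V_d\subset[p]$ of size $P$. For $r_0<j<d$, choose $q$ disjoint groups of size $\lfloor P/q\rfloor$ in $V_j$. A *slot* is a pair $(T,i)$, where $T$ contains one feature from each of $V_1,\dots,V_{r_0}$ and $i\in V_d$. There are $P^{r_0+1}$ slots.

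Assign a star $G^{T,i}$ to each slot. Let $S$ consist of $T$, $i$, and one grouped feature from each $V_j$ with $r_0<j<d$. The groups of these features determine a table $t$. Extend the function $h_t$ of $G^{T,i}$ to $[0,1]^d$, keeping both of its bounds, and set
$$g_S=c_0\prod_{j\in S}(\mathrm{Id}-\vartheta_jE_j)\,h_t(x_i,\mathbf x_{S\setminus\{i\}}),\qquad\vartheta_j(x_j)=\frac{(x_j-\frac12)_+}{\int(z-\frac12)_+\,\mu_j(dz)}.$$
All other components are zero. The factors commute and $E_j\vartheta_j=1$, so $g_S$ satisfies the sum-to-zero condition. It equals $c_0h_t$ on $[0,\frac12]^d$. The denominator of $\vartheta_j$ is at least $p_L/8$, so $g\in\mathcal G$ for a small constant $c_0$.

For any GA$^d$M $v$, define $v^{T,i}(x,y)$ by evaluating $\Phi_Tv$ (or $\Phi_{T\cup\{i\}}v$ if $r=d$) at the following point:

- feature $i$ equals $x$;
- the feature of $T$ in $V_j$ equals $y_{j,1}$;
- every feature in group $u$ of $V_j$ equals $y_{j,u}$;
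- all other features equal $0$.

By construction, for a number $\zeta\asymp p^\ell$ common to all slots,
$$g^{T,i}=\zeta\,G^{T,i}+(\text{a function of }y).\tag{7}$$

We claim that
$$P^{-r_0-1}\sum_{(T,i)}[v^{T,i}]\le Cp^\ell\|v\|_{(r)}.\tag{8}$$
This is immediate for $r=d$. For $r<d$, fix $T$, $y$ and values $(x_i)_{i\in V_d}$. Independently set each feature $i\in V_d$ to $x_i$ with probability $s$, and to $0$ otherwise. The expectation $\Xi(s)$ of $\Phi_Tv$ is a polynomial of degree at most $d$, bounded by $\|\Phi_Tv\|_\infty$ on $[0,1]$. Markov's inequality for polynomials gives
$$\Big|\sum_{i\in V_d}\big(v^{T,i}(x_i,y)-v^{T,i}(0,y)\big)\Big|=|\Xi'(0)|\le2d^2\|\Phi_Tv\|_\infty.$$
Take $y=y^a$. Choose each $x_i$ first as a maximizer and then as a minimizer over $X_a$, and subtract. Averaging over $a$ gives $\sum_i[v^{T,i}]\le4d^2p^{\ell+1}\|v\|_{(r)}$, which proves (8).

**Step 3. Restricting the network.** Let $N=N_r(p,\varepsilon)$ for the class of networks under consideration. We may assume $N<\infty$. Given $G\in\mathcal M$, put $G$ in every slot, and take a network $f$ of size at most $N$ with $\|f-g\|_{(r)}\le\varepsilon$.

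Only basis networks with $S\supseteq T\cup\{i\}$ contribute to the dependence of $f^{T,i}$ on $x$. Each basis network does so for at most $2^d$ slots. Some slot has both its number of contributing networks and its value of $[(f-g)^{T,i}]$ at most three times the respective averages. By (7) and (8), if $C_2$ is large, this slot yields a function $F$ with
$$[F-G]<\Delta/10.\tag{9}$$

This $F$ is a sum of at most $K=\lfloor3\cdot2^dN/P^{r_0+1}\rfloor$ terms. Each term is a product of factors $\alpha+\alpha'\sigma((z-b)/\gamma)$. There is one factor with $z=x$, one with $z=y_{j,1}$ for each $j\le r_0$, and at most $\ell$ more in the auxiliary variables. By (4), $F=0$ cannot serve for every $G$, so $K\ge1$.

**Completion of the proof of part 1.** Use the first memory. On its grid, a ReLU factor lies in the span of $1$, $\mathbb I(z>b)$ and $z\mathbb I(z>b)$. There are at most $Cn$ such spaces. In the restricted sigmoid case, a factor lies in one of at most $\kappa/\varepsilon\le Cn$ spaces of dimension at most 2.

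The variables of a term can be chosen in at most $(Q+1)^\ell\le Cm$ ways. Hence each term lies in one of at most $Z$ spaces of dimension at most $3^d$, where $Z\asymp mn^d$.

If $K\le Z$, then $F$ lies in one of at most $(eZ/K)^K$ spaces of dimension at most $3^dK$. By (4) and (9), the approximants of distinct stars are $0.3\Delta$ apart, and each has $[F]\le2.1\Delta$. Comparing volumes, modulo the null space of $[\cdot]$, shows that one space contains at most $15^{3^dK}$ of them. Thus
$$cZ\le\log|\mathcal M|\le K\log(CZ/K).$$
Since $t\log(C/t)\to0$ as $t\to0$, we get $K\ge cZ$. This also holds if $K>Z$. Now (5) gives $N\ge c\Psi_r$.

**Completion of the proof of part 2.** Use the second memory. By (9) and (M1), the label $x^a$ is the unique maximizer of $F(\cdot,y^a)$ on $X_a$ for more than $0.8k$ indices. By (M2), the star $G$ is therefore determined by the signs of
$$F(x,y^a)-F(x',y^a),\qquad a\in[k],\ x,x'\in X_a.\tag{10}$$

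Expand $F$ into at most $K'=2^dK$ multiples of products of at most $d$ sigmoids. Their variables can be chosen in at most $(Q+2)^{dK'}$ ways. At $z=j/D$,
$$\sigma((z-b)/\gamma)=\frac{v^j}{u+v^j},\qquad u=e^{b/\gamma},\quad v=e^{1/(D\gamma)}.$$
Fix the choice of variables and clear the positive denominators. Then (10) becomes a list of at most $kD^2$ polynomials, of degree at most $CKD$, in at most $CK$ real parameters.

By Warren's theorem, $s$ polynomials of degree at most $\delta$ in $\nu$ variables take at most $(C\delta s)^\nu$ sign patterns in $\{-,0,+\}^s$. Hence
$$\log|\mathcal M|\le CK\log(2KkQD).$$
Either $K\ge\log|\mathcal M|$, or $K<\log|\mathcal M|\le k\log D$ and the last logarithm is at most $C\lambda$. In both cases $K\ge c\lambda^{-1}\log|\mathcal M|$, and (6) gives $N\ge c\Lambda\Psi_r/\lambda$. ∎

### B.2 Proof of Lemma B.1

**Step 1. Selecting a memory.** The following observation serves for both lemmas. Suppose that $|X_a|=w$ for all $a$, and that the label vector is uniform on a set $\mathcal L$ and independent of the remaining randomness. Suppose each index violates the inequality in (M1) with probability at most $1/20$.

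Then (M1) holds with probability at least $1/2$. We can therefore fix the remaining randomness so that at least half of $\mathcal L$ satisfies (M1). A Hamming ball of radius $k/2$ contains at most $2^kw^{k/2}$ vectors, so greedy selection gives a memory with
$$|\mathcal M|\ge|\mathcal L|\,/\,(2^{k+1}w^{k/2}).\tag{11}$$

**Step 2. Construction.** Let $\Gamma=\{j/(2n):j\in[n]\}$ and $w=16^m\le n^{0.35}$, and let $\rho>0$ be a small absolute constant. Choose $\lfloor n/w\rfloor$ disjoint subsets of $\Gamma$ of size $w$. Use each of them as $X_a$ for $w\lfloor\rho n^{d-1}\rfloor$ indices $a$. Then $cn^d\le k\le n^d$.

Draw $x^a\in X_a$ and $y^a\in\Gamma^Q$ uniformly and independently. On $\Gamma^d$, let $h_t=1/(2n)$ at the points $(x^a,y^a_t)$ and $h_t=0$ elsewhere. This function is 1-Lipschitz. On the grid we have $0\le G\le2\Delta$ and $G(x^a,y^a)=2\Delta$.

Fix $a$ and $x\in X_a$. Say that $a'\ne a$ *covers* $t$ if $(x^{a'},y_t^{a'})=(x,y_t^a)$. The margin can fail at $x\neq x^a$ only if more than $m/2$ tables are covered.

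Two distinct tables involve at least $d$ auxiliary variables. The probability that some $a'$ covers two tables is therefore at most
$$w\rho n^{d-1}\cdot m^2w^{-1}n^{-d}\le m^2/n.$$
Given $y^a$, the number of indices that cover some table is a sum of independent indicators with mean at most $\rho m$. It reaches $s=\lceil m/2\rceil$ with probability at most $(\rho m)^s/s!\le(2e\rho)^{m/2}$.

Summing over $x$, index $a$ fails with probability at most $wm^2/n+(512e\rho)^{m/2}$. This is at most $1/20$ for small $\rho$ and large $n$. By (11) with $|\mathcal L|=w^k$, we get $|\mathcal M|\ge\frac12w^{k/4}=2^{mk-1}$. ∎

### B.3 Proof of Lemma B.2

We use the following form of the theorem of Ajtai et al. (1984). The expected Wasserstein distance $W_1$ between Lebesgue measure on $[0,1]^2$ and the empirical measure of $B$ independent uniform points is at least $c\sqrt{(\log B)/B}$.

**Step 1. A Lipschitz function that is large at every sample point on average.** Let $Y=(Y_j)_{j\in[B]}$ be independent and uniform on $[0,1]$, with indices read modulo $B$. We construct a 1-Lipschitz function $H_Y(u,v)$, measurable in $Y$, such that for all $u$ and $j$,
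$$\int_0^1H_Y(u,v)\,dv=0,\qquad\mathbb E\,H_Y(j/B,Y_j)\ge\alpha:=c\sqrt{(\log B)/B}.\tag{12}$$

Let $\pi(u)=2\operatorname{dist}(u,\mathbb Z)$. Let $\nu_0$ be the empirical measure of the numbers $\pi(j/B)$, and let $\nu_Y$ be that of the points $(\pi(j/B),Y_j)$. Then $W_1(\nu_0,\mathrm{Leb})\le2/B$.

Take $B$ further independent uniform numbers and match them in increasing order to the numbers $\pi(j/B)$. The expected average displacement is $O(B^{-1/2})$. Pairing the matched numbers with the $Y_j$ gives the empirical measure of an independent uniform sample in the square. For $B\ge B_0$, the triangle inequality therefore gives
$$\mathbb E\,W_1(\nu_Y,\nu_0\otimes\mathrm{Leb})\ge c\sqrt{(\log B)/B}.$$

By Kantorovich duality, there is a 1-Lipschitz $\varphi_Y$ whose integral against $\nu_Y-\nu_0\otimes\mathrm{Leb}$ is within $1/B$ of this distance. Choosing it from a finite net makes it measurable in $Y$. Put
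$$H_Y^0(u,v)=\frac14\Big(\varphi_Y(\pi(u),v)-\int_0^1\varphi_Y(\pi(u),v')\,dv'\Big).$$
This function is 1-Lipschitz and 1-periodic in $u$. It satisfies the identity in (12), and the inequality on average over $j$. Finally, set
$$H_Y(u,v)=\frac1B\sum_{s=1}^BH^0_{(Y_{i+s})_i}(u-s/B,v).$$
The law of $Y$ is invariant under cyclic shifts, so (12) holds for every $j$. The identity in (12) also gives $|H_Y|\le1$.

**Step 2. Construction.** Let $\delta=1/(4n)$. For $u_0,v_0\in\{0,\dots,n-1\}$, consider the square
$$\{\delta(2u_0+u,\ 2v_0+v):(u,v)\in[0,1]^2\}.$$
The indices are the triples $a=(v_0,j,s)$ with $j\in[B]$ and $s\in[n]$. Put $X_a=\{\delta(2u_0+j/B):0\le u_0<n\}$.

Independently for each $(v_0,j)$, assign the $n$ elements of this set as labels of the $n$ indices in uniformly random order. Let $y_t^a=\delta(2v_0+Y_t^a)$, where the $Y_t^a$ are independent and uniform on $[0,1]$.

For each table $t$, each square contains exactly one point $(x^a,y_t^a)$ for every $j$. On that square define $h_t=\frac\delta2H_Y(u,v)$, where $Y$ lists the $B$ corresponding values $Y_t^a$ in the order of $j$. Distinct squares are at distance at least $\delta$ and $|h_t|\le\delta/2$, so $h_t$ is 1-Lipschitz on their union.

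**Completion of the proof.** Condition on the labels, and fix $a$ and $x\in X_a\setminus\{x^a\}$. The variables
$$h_t(x^a,y_t^a)-h_t(x,y_t^a),\qquad t\in[m],$$
are independent and lie in $[-\delta,\delta]$. By (12), the first term has mean at least $\delta\alpha/2$. The second has mean zero, because the function on that other square is independent of $Y_t^a$ and integrates to zero in $v$.

Choose $B_0\ge4$ so that $\alpha^2\ge64/B$. By Hoeffding's inequality, the average of these variables is below $\delta\alpha/4$ with probability at most $e^{-m\alpha^2/32}\le n^{-2}$.

Keeping the stars fixed, round each $y_t^a$ down to a multiple of $1/D=\delta/B$. Each difference changes by at most $2\delta/B\le\delta\alpha/8$. With $\Delta=\delta\alpha/8$, each index thus fails with probability at most $1/n\le1/20$.

Here $w=n$ and $|\mathcal L|=(n!)^{Bn}\ge(n/e)^k$. By (11), $\log|\mathcal M|\ge ck\log n$ for $n\ge n_0$. ∎

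## C. Proof of Theorem 3.4

**Step 1. Lower bound.** Use the second memory of Section B.1. We have $|\mathcal M|\ge16$ for small $\varepsilon_0$. Greedy selection as in (11) gives at least $|\mathcal M|^{P^{r_0+1}/4}$ assignments of stars to slots, any two of which differ in at least half of the slots. By (4), (7) and (8), the corresponding functions satisfy $\|g-g'\|_{(r)}\ge c\Delta>2\varepsilon$ when $C_2$ is large. By (6), $H_r\ge c\Lambda\Psi_r$.

**Step 2. Upper bound for the coarse terms.** We use the notation of Appendix A. By Kolmogorov and Tikhomirov (1959), the 1-Lipschitz functions from $[0,1]^s$ to $[-1,1]$ have uniform entropy at most $C\tau^{-s}$ at scale $\tau$. If $A=1$, covering each component separately gives the required bound $Cp^d\tau^{-d}$.

Let $A>1$. Coarse terms occur only for $d=2$. The main effects cost at most $Cp/\tau$. For a pair $S$, the coarse part vanishes if $L=J$. Otherwise it equals $\Pi_SUg_S^{J-L}$.

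Subtract from $g_S^{J-L}$ its value on the first dyadic square, which does not change the coarse part, and round to multiples of $\tau$. Values on adjacent squares then differ by at most $(2^L+1)\tau$. The logarithm of the number of possibilities is at most $CL4^{J-L}\le CL\tau^{-2}/A$. All coarse parts together therefore have entropy at most $CLp^2\tau^{-2}/A$ at scale $C\tau$.

**Step 3. Upper bound for the fine terms.** We use the Gaussian shift argument (see Kuelbs and Li, 1993). On the space of fine coefficients, let $\mathbb Q$ be the centered Gaussian measure with independent coordinates of variance $A\tau^2\omega_R$. Let
$$\mathcal B=\Big\{a:\Big\|\sum a_{S,R}\psi_{S,R}\Big\|_{(r)}\le C_1\tau\Big\}.$$
By (2), the union bound in Step 3 of Section A.1 applies with Gaussian tails. It gives $\mathbb Q(\mathcal B)\ge1/2$ for large $C_1$.

Let $c(g)$ be the vector of fine coefficients of $g\in\mathcal G$. Since $\mathcal B$ is symmetric, a change of variables and Jensen's inequality give
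$$\mathbb Q(c(g)+\mathcal B)\ge\frac12\exp\Big(-\sum_{S,R}\frac{c_{S,R}^2}{2A\tau^2\omega_R}\Big)\ge\frac12\exp\big(-CLp^d\tau^{-d}/A\big),$$
where the last step is Lemma A.1. A maximal disjoint family of these translates therefore has at most $2\exp(CLp^d\tau^{-d}/A)$ members. The translates of $2\mathcal B$ with the same centers cover every $c(g)$.

**Completion of the proof.** By (1) and Steps 2 and 3, the entropy of $\mathcal G$ at scale $C\tau$ is at most $CLp^d\tau^{-d}/A$. Choosing the least $J$ with $C\tau\le\varepsilon$ gives $H_r\le C\Lambda\Psi_r$. ∎
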